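# Generic regularity and sample average approximation of stationary points on compact convex sets with small widths in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for stationary points of sample average approximations on compact subsets of a Banach space are known under metric regularity. We ask whether the regularity that these rates need is typical. Suppose that the dual space is separable, the feasible set is compact and convex with Kolmogorov widths $O(n^{-s})$ for some $s>2$, and the objective is continuous and weakly convex. We prove that, outside a Haar null set of linear perturbations, there are finitely many stationary points and a global linear error bound holds. In Hilbert space $s>1$ suffices, and neither exponent can be lowered. For the same perturbations, and for possibly nonsmooth integrands whose Lipschitz and weak convexity constants have an exponential moment, the sample stationary set converges to the true one in Hausdorff distance at rate $N^{-1/2}$, with sub-Gaussian tails.

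*Keywords:* Sample average approximation; Stationary point; Sard theorem; Kolmogorov width; Error bound; Exponential convergence

## 1. Introduction

This paper is concerned with the stochastic program

$$\min_{x\in\mathcal X}\ F(x)-\langle c,x\rangle,\qquad F(x):=\mathbb E[f(x,\xi)], \tag{1}$$

where $\mathcal X$ is a compact convex subset of an infinite dimensional Banach space $X$ with separable dual, $\xi$ is a random vector, and $c\in X^*$ is a parameter. The integrand is weakly convex in $x$, so it may be nonconvex and nonsmooth. Given an independent and identically distributed (iid) sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1) is

$$\min_{x\in\mathcal X}\ \hat f_N(x)-\langle c,x\rangle,\qquad \hat f_N(x):=\frac1N\sum_{i=1}^N f(x,\xi^i). \tag{2}$$

We write $\Sigma(c)$ and $\Sigma_N(c)$ for the sets of stationary points of (1) and (2).

For smooth integrands, Balaji and Xu [2, Theorem 5] bound the probability that a convergent sequence of SAA stationary points is $\epsilon$ away from $\Sigma(c)$ by an expression $C(\epsilon)e^{-\beta(\epsilon)N}$. They use compactness of $\mathcal X$ to control the sample gradients. They also assume that $\Gamma=DF+\mathcal N_{\mathcal X}$ is metrically regular at the limit, which supplies, locally, the error bound

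$$d\big(x,\Sigma(c)\big)\le\alpha\, d\big(c,\Gamma(x)\big). \tag{3}$$

Our question is how these two hypotheses are related. *If the feasible set is sufficiently compact, does (3) hold automatically for almost every $c$?*

In finite dimensions the answer is yes. It follows from Minty's parametrization and the theorems of Rademacher and Sard; compare [16, Theorem 9.65], and see [8] for stronger conclusions about semialgebraic problems. In infinite dimensions Sard's theorem fails for smooth functions [11], and Alexandrov's theorem on second derivatives of convex functions has no direct extension [3,4,13]. The Sard theorems for Fredholm maps [17] and on Wiener space [21] require smoothness, which the constraint destroys. Lerario, Rizzi and Tiberio [12] obtain Sard theorems from the decay of Kolmogorov widths, for polynomial maps with finite dimensional range. We measure compactness in the same way, but our map is only Lipschitz and its range is infinite dimensional.

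On the statistical side, Milz [14] proves consistency of SAA stationary points in infinite dimensions, and Qi, Cui, Liu and Pang [15] obtain finite dimensional rates under growth assumptions. Davis and Drusvyatskiy [7] estimate the error in the proximal maps of weakly convex problems, with bounds that depend on the dimension except for generalized linear models. Areces, Duchi and Sommers [1] use random linear perturbations to reach a stationarity residual of order $\sqrt{d/N}$ for convex problems in $\mathbb R^d$. Tian and Royset show that subdifferentials need not converge uniformly, even for convex integrands on $\mathbb R^2$ [19], and they recover uniform convergence under separability or definability conditions [20]. In particular, the argument of [2] does not extend to general nonsmooth integrands, even when (3) is known.

We proceed in three stages. Section 3 proves a Sard theorem for a class of Lipschitz maps of $\ell_2$. Section 4 transfers it to Banach space. We find that (3) holds on all of $\mathcal X$ for almost every $c$ if the widths of $\mathcal X$ decay slightly faster than $n^{-2}$, or than $n^{-1}$ in Hilbert space. This covers saddle points as well as minimizers. The condition on the widths is exact in Hilbert space, and exact up to a logarithmic factor over the class of Banach spaces considered. Section 5 proves, for the same $c$ and under an exponential moment condition, a bound $Ce^{-\beta N\epsilon^2}$ for the Hausdorff distance between $\Sigma_N(c)$ and $\Sigma(c)$. It needs no smoothness, metric regularity or prior convergence, and its constants do not depend on $\epsilon$.

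## 2. Preliminaries

We write $d(y,\mathcal C)$ for the distance from a point to a set, with $d(y,\emptyset)=\infty$, and $\mathbb H$ for the Hausdorff distance. The letter $C$ denotes constants that may change between occurrences. The *Kolmogorov widths* of $\mathcal X$ are

$$d_n(\mathcal X):=\inf_{\dim E\le n}\ \sup_{x\in\mathcal X}d(x,E),$$

where $E$ ranges over linear subspaces of $X$.

A universally measurable set $\mathcal B\subset X^*$ is *Haar null* [5] if some Borel probability measure on $X^*$ vanishes on every translate of $\mathcal B$. A property holds for *almost every* $c$ if it holds outside such a set. Countable unions of Haar null sets are Haar null, and their complements are dense. Continuous images of Borel subsets of Polish spaces are analytic, hence universally measurable.

A function $F$ on a convex set is *$L$-weakly convex* if

$$F(tx+(1-t)y)\le tF(x)+(1-t)F(y)+\tfrac L2t(1-t)\|x-y\|^2 \tag{4}$$

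for all $x,y$ in the set and $t\in[0,1]$. This holds if $F$ has an $L$-Lipschitz derivative. In Hilbert space it means that $F+\frac L2\|\cdot\|^2$ is convex. For a weakly convex $F$ on $\mathcal X$, the directional derivatives $F'(x;y-x)$ exist in $[-\infty,\infty)$, and we set

$$\Gamma_F(x):=\{v\in X^*:\ F'(x;y-x)\ge\langle v,y-x\rangle\ \text{ for all }y\in\mathcal X\}. \tag{5}$$

The stationary sets are $\Sigma(c):=\Gamma_F^{-1}(c)$ and $\Sigma_N(c):=\Gamma_{\hat f_N}^{-1}(c)$. They contain the minimizers of (1) and (2), respectively.

If $F$ is Lipschitz and weakly convex on an open convex set containing $\mathcal X$, then (4) implies that $F$ is Clarke regular. In that case $\Gamma_F=\partial F+\mathcal N_{\mathcal X}$, where $\partial F$ is the Clarke generalized gradient and $\mathcal N_{\mathcal X}$ is the normal cone [6]. Our stationary points are then the Clarke stationary points studied in [2].

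The following known inequalities are due to Talagrand [18] and Yurinskii [23], respectively.

**Lemma 1.** (i) *Let $T\subset\ell_2$ be a finite set containing $0$. Let $(V_y)_{y\in T}$ be centered random variables with $V_0=0$ and*
$$\mathrm{Prob}(|V_y-V_{y'}|>u)\le2\exp\big(-u^2/(2\sigma^2\|y-y'\|_2^2)\big)\qquad(u>0,\ y\ne y').$$
*Then $\mathbb E\max_T|V_y|\le C\sigma\,\mathbb E\max_{y\in T}\sum_n\gamma_ny_n$, where the $\gamma_n$ are iid standard normal and $C$ is universal.*

(ii) *Let $\bar Y$ be the average of $N$ iid centered random elements $Y_i$ of a separable Banach space, with $\mathbb E\|Y_i\|^m\le m!\,b^m/2$ for all integers $m\ge2$. Then, for $u>0$,*
$$\mathrm{Prob}\big(\|\bar Y\|\ge\mathbb E\|\bar Y\|+u\big)\le\exp\big(-Nu^2/(8b^2+4bu)\big).$$

## 3. A Sard theorem in $\ell_2$

Throughout this section $H=\ell_2$, with norm $|\cdot|$ and standard basis $(e_n)_{n\ge1}$. For $k\ge0$, let $H_k$ be the span of the $e_n$ with $2^k\le n<2^{k+1}$, and let $z^{(k)}$ be the component of $z$ in $H_k$. Let $P_k$ be the orthogonal projection onto $H_0\oplus\dots\oplus H_{k-1}$, with $P_0=0$, and let $Q_k=I-P_k$.

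**Definition 1.** Positive sequences $(\rho_k)$ and $(t_k)$ are *admissible* for a nonempty compact convex set $K\subset H$ if $(\rho_k)$ is nonincreasing and

$$\sup_{x\in K}|Q_kx|\le\rho_k,\qquad\sum_kt_k\rho_k<\infty,\qquad\sum_k4^k/t_k^2<\infty.$$

Fix $K$ and admissible sequences, and put $\theta_j:=\sum_{k\ge j}t_k\rho_k$. Then $\theta_j\to0$ and $2^k\rho_k\to0$. Let $\nu_k$ be the probability measure on $H_k$ with density proportional to $e^{-W_k}$, where

$$W_k(u):=(4^k+t_k^2|u|^2)^{1/2}.$$

The function $W_k$ is $t_k$-Lipschitz and lies between $t_k|u|$ and $2^k+t_k|u|$. By scaling, $\int e^{t_k|u|/2}d\nu_k\le(2e)^{2^k}$, and therefore

$$\int|u|^2\,d\nu_k(u)\le C4^k/t_k^2. \tag{6}$$

Hence $\nu:=\bigotimes_k\nu_k$ is a Borel probability measure on $H$.

Let $F:K\to\mathbb R$ be continuous and $L$-weakly convex, with $L\ge1$, and put $G:=F+L|\cdot|^2$. For $z\in H$ define

$$\psi(z):=\max_{x\in K}\{\langle z,x\rangle-G(x)\},\qquad\Phi(z):=z-2LS(z),$$

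where $S(z)$ is the unique maximizer. Strong convexity of $G$ gives

$$g_z(y):=G(y)-G(S(z))-\langle z,y-S(z)\rangle\ge\tfrac L2|y-S(z)|^2,\qquad y\in K. \tag{7}$$

Since $g_z(S(z'))+g_{z'}(S(z))=\langle z'-z,S(z')-S(z)\rangle$, it follows that

$$L|S(z')-S(z)|^2\le\langle z'-z,S(z')-S(z)\rangle,\qquad g_z(S(z'))\le|z'-z|^2/L. \tag{8}$$

Thus $S$ is $1/L$-Lipschitz, and expanding $|\Phi(z')-\Phi(z)|^2$ shows that $\Phi$ is $1$-Lipschitz. The definitions also give

$$c\in\Gamma_F(x)\iff x=S(c+2Lx)\iff\Phi(c+2Lx)=c, \tag{9}$$

$$\psi(z+h)-\psi(z)-\langle h,S(z)\rangle=\max_{y\in K}\{\langle h,y-S(z)\rangle-g_z(y)\}. \tag{10}$$

By (9), the stationary points correspond to the fibre $\Phi^{-1}(c)$. We shall show that almost every fibre consists entirely of regular points of $\Phi$.

Let $\gamma_{j,l}:=\sum_{2^j\le n<2^l}\gamma_ne_n$, with $\gamma_n$ iid standard normal, and set

$$m_j(z):=\sup_{l>j}\ \sup_{s>0}\ s^{-2}\big(\mathbb E\,\psi(z+s\gamma_{j,l})-\psi(z)\big).$$

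By Jensen's inequality, the expectation is nondecreasing in $l$ and nonincreasing in $j$. The functions $m_j$ are nonnegative, lower semicontinuous and nonincreasing in $j$. The next proof adapts Garsia's argument [9] for the maximal ergodic theorem.

**Lemma 2.** *For all $j\ge0$ and $a>0$, we have $\nu(m_j>a)\le\theta_j/(2a)$.*

**Proof.** Fix $l>j$. Let $V=H_j\oplus\dots\oplus H_{l-1}$, and let $\mu$ be the marginal of $\nu$ on $V$. Let $\mathcal K$ be the class of convex functions on $V$ that are $\rho_k$-Lipschitz along $H_k$ for $j\le k<l$. This class is stable under finite maxima, under addition of constants, and under the heat semigroup $T_s\chi(u)=\mathbb E\chi(u+\sqrt s\,\gamma_{j,l})$. For $\chi\in\mathcal K$, the heat equation and integration by parts give

$$\int(T_\tau\chi-\chi)\,d\mu=\frac12\int_0^\tau\!\!\int\sum_{k=j}^{l-1}\big\langle(\nabla T_s\chi(u))^{(k)},\nabla W_k(u^{(k)})\big\rangle\,d\mu(u)\,ds\le\frac{\tau\theta_j}2. \tag{11}$$

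Fix $w\in V^\perp$. Then $\chi_0:=\psi(\cdot+w)$ belongs to $\mathcal K$, and so does

$$\chi_n:=\max_{0\le i\le n}(T_{i\tau}\chi_0-i\tau a).$$

Convexity gives $T_\tau\chi_n\ge\chi_n$ everywhere. Moreover,

$$T_\tau\chi_n-\tau a\ge\max_{1\le i\le n+1}(T_{i\tau}\chi_0-i\tau a),$$

and the right-hand side is at least $\chi_n$ wherever $\chi_n>\chi_0$. Applying (11) to $\chi_n$ yields $\mu(\chi_n>\chi_0)\le\theta_j/(2a)$.

Let $n\to\infty$, and then let $\tau\to0$ through powers of $1/2$. The sets involved increase, so by continuity in $s$,

$$\mu\Big(\sup_{s>0}(T_s\chi_0-\chi_0)/s>a\Big)\le\theta_j/(2a).$$

It remains to integrate in $w$ and let $l\to\infty$. □

**Definition 2.** A point $z\in H$ is *good* if $m_0(z)<\infty$, $m_j(z)\to0$, and for every $j$ the map $h\mapsto P_jS(z+h)$ on $P_jH$ is differentiable at $0$.

The good points form a Borel set. It has full $\nu$-measure by Lemma 2 and the theorems of Rademacher and Fubini.

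**Lemma 3.** *Let $z$ be good and put $\eta_j(z):=(13m_j(z)/L)^{1/2}$. Then*

$$|Q_j(S(z+h)-S(z))|\le\eta_j(z)|h|\qquad\text{for all }h\in H. \tag{12}$$

*Moreover, $S$ is Fréchet differentiable at $z$, and $DS(z)$ is compact.*

**Proof.** Take $y\in K$ and $l>j$, and suppose that $\sigma:=|(P_l-P_j)(y-S(z))|$ is positive. Evaluating the maximum in (10) at $y$ and at $S(z)$ gives

$$\mathbb E\,(s\sigma\gamma_1-g_z(y))_+\le m_j(z)s^2\qquad(s>0).$$

Choose $s=g_z(y)/\sigma$, which is positive by (7). Since $\mathbb E(\gamma_1-1)_+>1/13$, we get $\sigma^2\le13m_j(z)g_z(y)$. Now let $l\to\infty$, take $y=S(z+h)$ and use (8). This proves (12).

By (8) and two applications of (12),

$$L|S(z+h)-S(z+P_jh)|^2\le\langle Q_jh,S(z+h)-S(z+P_jh)\rangle\le2\eta_j|h|^2.$$

Let $A_j$ be the derivative in Definition 2. Using (12) once more, we obtain

$$\limsup_{h\to0}\frac{|S(z+h)-S(z)-A_jP_jh|}{|h|}\le\varepsilon_j:=\eta_j+(2\eta_j/L)^{1/2}.$$

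Hence $\|A_iP_i-A_jP_j\|\le\varepsilon_i+\varepsilon_j$. As $\varepsilon_j\to0$, the finite rank operators $A_jP_j$ converge in norm, and their limit is the Fréchet derivative of $S$ at $z$. □

To control every point of a fibre, we need $\Phi$ to map null sets to null sets. We prove this by a double counting argument which uses that the Lipschitz constant of $\Phi$ is at most one.

**Lemma 4.** *If $A\subset H$ is Borel and $\nu(A)=0$, then $\nu(\Phi(A))=0$.*

**Proof.** Put $\theta=2L\theta_0$. It suffices to prove

$$\nu(\Phi(A))\le e^{(1+\theta)^2/2}\,\nu(A) \tag{13}$$

for closed $A$. Indeed, (13) then passes to open sets by increasing unions, and the lemma follows from outer regularity.

Fix $k\ge1$ and set

$$V=P_kH,\quad n=\dim V=2^k-1,\quad\rho=2L\rho_k,\quad r=\rho\sqrt n,\quad r'=\rho\sqrt{n+1}.$$

Let $p$ be the density of the marginal of $\nu$ on $V$, and let $B_r$ be the ball of radius $r$ about $0$ in $V$. If $h$ is uniformly distributed on $B_r$, then $\mathbb Eh=0$ and $\mathbb E|h^{(j)}|^2\le2^j\rho^2$. Since $W_j\ge2^j$, for $a\in V$ and $j<k$ we have

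$$\mathbb E\,W_j(a^{(j)}+h^{(j)})\le\big(W_j(a^{(j)})^2+t_j^22^j\rho^2\big)^{1/2}\le W_j(a^{(j)})+t_j^2\rho^2/2.$$

Also $\rho\sum_{j<k}t_j\le\theta$, because $(\rho_j)$ is nonincreasing. Jensen's inequality now gives

$$\int_{a+B_r}p(u)\,du\ge e^{-\theta^2/2}\,\mathrm{vol}(B_r)\,p(a). \tag{14}$$

Fix $w\in Q_kH$ and define

$$Y=\{y\in V:y+w\in\Phi(A)\},\quad D=\{u\in V:d(u+w,A)\le r'\},\quad\phi(u)=P_k\Phi(u+w).$$

Given $y\in Y$, choose $z\in A$ with $\Phi(z)=y+w$ and put $a=P_kz$. Since $z-(y+w)\in2LK$, we have $|Q_kz-w|\le\rho$ and $p(a)\ge e^{-\theta}p(y)$. For $u\in a+B_r$, Pythagoras' theorem gives $|u+w-z|\le r'$. Thus $u\in D$ and, as $\Phi$ is $1$-Lipschitz, $|\phi(u)-y|\le r'$. By (14),

$$e^{-\theta-\theta^2/2}\,\mathrm{vol}(B_r)\,p(y)\le\int_Dp(u)\,\mathbf 1\{|\phi(u)-y|\le r'\}\,du.$$

Integrate over $y\in Y$. Since $\mathrm{vol}(B_{r'})/\mathrm{vol}(B_r)=(1+1/n)^{n/2}\le e^{1/2}$, we obtain $\int_Yp\le e^{(1+\theta)^2/2}\int_Dp$. Integration in $w$ yields

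$$\nu(\Phi(A))\le e^{(1+\theta)^2/2}\,\nu\{z:d(z,A)\le r'\}.$$

Finally, $r'=2^{k/2}\cdot2L\rho_k\to0$ as $k\to\infty$, and $A$ is closed. This proves (13). □

We call $z$ *regular* if it is good and $D\Phi(z)=I-2L\,DS(z)$ is invertible. Let $\mathcal B(F,L)$ be the image under $\Phi$ of the set of points that are not regular.

**Theorem 1.** *Let $K$ have admissible sequences, with associated measure $\nu$. Let $F:K\to\mathbb R$ be continuous and $L$-weakly convex, $L\ge1$. Then $\mathcal B(F,L)$ is analytic, and $\nu(\mathcal B(F,L)-c)=0$ for every $c\in H$.*

**Proof.** On the good points, $DS$ is a Borel map into the separable space of compact operators. So the regular points form a Borel set, and $\mathcal B(F,L)$ is analytic.

Replacing $F$ by $F-\langle c,\cdot\rangle$ replaces $\psi$, $S$ and $\Phi$ by $\psi(\cdot+c)$, $S(\cdot+c)$ and $\Phi(\cdot+c)-c$. It therefore translates $\mathcal B(F,L)$ by $-c$, and we may assume $c=0$. By Lemma 4, it remains to show that $\nu(\Phi(Z_j))=0$ for each $j\ge1$, where

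$$Z_j:=\{z:\ z\text{ is good but not regular},\ 2L\eta_j(z)\le1/2\}.$$

Fix $w\in Q_jH$ and let $Z=\{z\in Z_j:Q_j\Phi(z)=w\}$. For $z,z'\in Z$, inequality (12) gives

$$|Q_j(z'-z)|=2L|Q_j(S(z')-S(z))|\le\tfrac12|z'-z|,$$

so $|z'-z|\le2|P_j(z'-z)|$. Hence $\phi(P_jz):=P_j\Phi(z)$ is a well defined Lipschitz map on $D:=P_jZ$. Extend it to a Lipschitz map of $P_jH$ into itself.

Let $z\in Z$. By the Fredholm alternative, some unit vector $v$ is orthogonal to the range of $D\Phi(z)$. We have $P_jv\ne0$, since otherwise (12) would give $1=2L\langle v,Q_jDS(z)v\rangle\le1/2$. For $z'\in Z$,

$$\langle P_jv,\phi(P_jz')-\phi(P_jz)\rangle=\langle v,\Phi(z')-\Phi(z)\rangle=o(|P_j(z'-z)|).$$

Thus $\det D\phi=0$ at every point of $D$ that is a density point of $D$ and a differentiability point of $\phi$. By the area formula, $\phi(D)$ is Lebesgue null. This set is the section of $\Phi(Z_j)$ over $w$, so Fubini's theorem gives $\nu(\Phi(Z_j))=0$. □

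## 4. Regularity of stationary points

We return to problem (1), under the following condition on the feasible set.

**Assumption 1.** $X$ is an infinite dimensional Banach space with separable dual, and $\mathcal X\subset X$ is nonempty, compact and convex. With $d_n=d_n(\mathcal X)$, one of the following holds:

(a) $\sum_n(d_n^2/n)^{1/5}<\infty$;

(b) $X$ is a Hilbert space and $\sum_n(d_n^2/n)^{1/3}<\infty$.

Condition (a) holds if $d_n=O(n^{-2}\log^{-s}n)$ with $s>5/2$. The series in (b) converges if $d_n=O(n^{-1}\log^{-s}n)$ with $s>3/2$. For example, (b) covers every closed convex subset of $L^2((0,1)^r)$ that is bounded in a Sobolev space $W^{s,2}$ with $s>r$.

To apply Theorem 1, we adapt John's ellipsoid argument [10] to a whole chain of subspaces.

**Lemma 5.** *Let $E_1\subset E_2\subset\cdots$ be subspaces of a separable Banach space $X$ with $\dim E_n=n$. Let $\omega_n>0$ satisfy $\sum_n\omega_n\le1$. Then there are $b_n\in E_n$ and $u_n\in X^*$ with $\langle u_n,b_m\rangle=\delta_{nm}$ such that, for all finitely supported $y$ and all $x\in X$,*

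$$\Big\|\sum_ny_nb_n\Big\|\le|y|,\qquad\sum_n\omega_n\langle u_n,x\rangle^2\le\|x\|^2. \tag{15}$$

**Proof.** Fix $M$ and a basis of $E_M$ adapted to the chain. Among the operators $T:\ell_2^M\to E_M$ of norm at most one with upper triangular matrix $(t_{mn})$, choose one that maximizes $\prod_n|t_{nn}|^{\omega_n}$. It is invertible and has norm one. Put $b_n=Te_n$, and use this basis to identify $E_M$ with $\mathbb R^M$. Then $\|y\|\le|y|$, and dually $|v|\le\|v\|_*$.

Let $\mathcal C=\{v:|v|=\|v\|_*=1\}$ and $\Omega=\sum_{n\le M}\omega_n$. For an upper triangular matrix $A=(a_{mn})$, maximality gives

$$\prod_n|1+sa_{nn}|^{\omega_n}\le\|I+sA\|_{\ell_2^M\to E_M}^{\Omega}.$$

The norm on the right is the maximum of $\langle v,(I+sA)y\rangle$ over $\|v\|_*\le1$ and $|y|\le1$. At $s=0$, the maximizers are exactly the pairs $y=v\in\mathcal C$. Taking right derivatives at $0$, we get

$$\sum_n\omega_na_{nn}\le\Omega\max_{v\in\mathcal C}\langle v,Av\rangle.$$

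Every symmetric matrix has the same diagonal and quadratic form as some upper triangular matrix. So this inequality holds for all symmetric $A$. By separation,

$$\mathrm{diag}(\omega_1,\dots,\omega_M)=\sum_ip_i\,v_i\otimes v_i$$

for finitely many $v_i\in\mathcal C$ and $p_i>0$ with $\sum_ip_i=\Omega$.

Extend each $v_i$ to a functional $\tilde v_i\in X^*$ of norm one, and set $u_n=\omega_n^{-1}\sum_ip_iv_{i,n}\tilde v_i$. Then $\langle u_n,b_m\rangle=\delta_{nm}$. The functions $i\mapsto v_{i,n}/\sqrt{\omega_n}$ are orthonormal with respect to the weights $p_i$. Bessel's inequality therefore gives

$$\sum_{n\le M}\omega_n\langle u_n,x\rangle^2\le\sum_ip_i\langle\tilde v_i,x\rangle^2\le\|x\|^2.$$

Now let $M\to\infty$. For fixed $n$, the vectors $b_n$ stay in the unit ball of $E_n$, and $\|u_n\|\le\omega_n^{-1/2}$. Along a diagonal subsequence, each $b_n$ converges in norm and each $u_n$ converges weak\*. The required relations pass to the limit. □

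**Proposition 1.** *Under Assumption 1 there exist*

(i) *an injective operator $J:H\to X$ with $\|J\|\le1$;*

(ii) *a compact convex set $K\subset H$ with $JK=\mathcal X$, and admissible sequences for $K$;*

(iii) *a Borel probability measure $\lambda$ on $X^*$ whose image under $J^*$ is the associated measure $\nu$.*

**Proof.** By successively adding nearly optimal subspaces of dimensions $1,2,4,\dots$, we obtain a chain $(E_n)$, with $E_0=\{0\}$ and $\dim E_n=n$, such that

$$\sigma_k:=\sup_{x\in\mathcal X}d(x,E_{2^k-1})\le d_{2^{k-1}}+8^{-k}\qquad(k\ge1).$$

Define $\sigma_0$ by the same supremum. Put $s_k=(4^k\sigma_k)^{2/5}$ in case (a) and $s_k=(2^k\sigma_k)^{2/3}$ in case (b). By Cauchy condensation, $\sum_ks_k<\infty$. Normalizing the sequence $\sum_j(s_j+2^{-j})2^{-|j-k|/10}$ gives positive numbers $\tau_k$ with

$$\sum_k\tau_k=1,\qquad s_k\le C\tau_k,\qquad\tau_{k+1}\le2^{1/10}\tau_k.$$

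In case (b), let $J$ map $(e_n)$ to an orthonormal sequence adapted to the chain. Its range contains $\mathcal X$. Take $K=J^{-1}\mathcal X$, $\rho_k=C2^{-k}\tau_k^{3/2}$ and $t_k=2^k\tau_k^{-1/2}$. These sequences are admissible. Identifying $X^*$ with $X$, let $\lambda$ be the image of $\nu$ under $J$.

In case (a), apply Lemma 5 with the nonincreasing weights $\omega_n=2^{-k}\tau_k$ for $2^k\le n<2^{k+1}$. Put $Jy=\sum_ny_nb_n$ and $Ux=(\langle u_n,x\rangle)_n$. Then $\|J\|\le1$ and $UJy=y$, so $J$ is injective.

Let $x\in\mathcal X$, and let $x'$ be a nearest point to $x$ in $E_{2^k-1}$. This subspace is spanned by the $b_n$ with $n<2^k$. Hence $(Ux')^{(k)}=0$ and $JP_kUx'=x'$. By (15),

$$|P_{k+1}U(x-x')|\le(2^k/\tau_k)^{1/2}\sigma_k\le C2^{-3k/2}\tau_k^2.$$

The right-hand side bounds $|(Ux)^{(k)}|$ and decreases geometrically. Thus $Ux\in H$ and $|Q_kUx|\le\rho_k:=C'2^{-3k/2}\tau_k^2$. In particular $U$ is continuous on $\mathcal X$, and $K:=U\mathcal X$ is compact and convex. The same estimate gives

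$$\|x-JP_kUx\|\le\sigma_k+|P_kU(x-x')|\to0,$$

so $JK=\mathcal X$.

With $t_k=2^{3k/2}/\tau_k$ the sequences are admissible. By (6),

$$\int\sum_nz_n^2/\omega_n\,d\nu(z)\le C\sum_k\tau_k<\infty.$$

By (15) and the Cauchy–Schwarz inequality, $\|\sum z_nu_n\|^2\le\sum z_n^2/\omega_n$ for finite sums. So $\zeta(z)=\sum_nz_nu_n$ converges in $X^*$ for $\nu$-almost every $z$, and $J^*\zeta(z)=z$. Take $\lambda$ to be the law of $\zeta$. □

We fix these objects from now on. If $F$ is $L$-weakly convex on $\mathcal X$, then $F\circ J$ is $L$-weakly convex on $K$. By (5),

$$v\in\Gamma_F(Jy)\iff J^*v\in\Gamma_{F\circ J}(y). \tag{16}$$

Define the *exceptional set*

$$\mathcal E_F:=\Big\{c\in X^*:\ J^*c\in\bigcup_L\mathcal B(F\circ J,L)\Big\},$$

where $L$ runs over the positive integers for which $F$ is $L$-weakly convex.

**Theorem 2.** *Let Assumption 1 hold, and let $F:\mathcal X\to\mathbb R$ be continuous and weakly convex. Then $\mathcal E_F$ is Haar null. For every $c\notin\mathcal E_F$, the set $\Sigma(c)$ is nonempty and finite, and there is $\alpha>0$ such that*

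$$d(x,\Sigma(c))\le\alpha\,d(c,\Gamma_F(x))\qquad\text{for all }x\in\mathcal X. \tag{17}$$

**Proof.** By Theorem 1 and Proposition 1, $\mathcal E_F$ is analytic and all its translates are $\lambda$-null.

Let $c\notin\mathcal E_F$, and fix any $L$ as above. Form $S$ and $\Phi$ from $F\circ J$, and put

$$R(y):=y-S(J^*c+2Ly),\qquad y\in H.$$

By (9) and (16), the zero set $Z\subset K$ of this continuous map satisfies $JZ=\Sigma(c)$. It is nonempty because (1) has a minimizer.

For $y\in Z$, the point $z=J^*c+2Ly$ satisfies $\Phi(z)=J^*c$, so it is regular. Hence $DR(y)=D\Phi(z)$ is invertible, and $|y'-y|\le C|R(y')|$ for $y'$ near $y$. The compact set $Z$ is therefore finite. On the part of $K$ outside a neighborhood of $Z$, the function $|R|$ is bounded away from zero. Consequently, for some $a>0$,

$$d(y,Z)\le a|R(y)|\qquad\text{for all }y\in K. \tag{18}$$

If $v\in\Gamma_F(Jy)$, then $y=S(J^*v+2Ly)$, so $|R(y)|\le\|v-c\|/L$. Since $\|J\|\le1$, inequality (17) follows with $\alpha=a/L$. □

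**Remark 1.** Inequality (17) is the only consequence of metric regularity used in [2, Theorems 4 and 5]; see (24) there. Metric regularity itself is not generic, even on $[0,1]$. If $F'$ is Lipschitz and monotone on no interval, its local extrema are dense, and $\Gamma_F$ is metrically regular at no interior point.

We next show that compactness alone is not enough.

**Theorem 3.** *Let $(\delta_n)$ be a positive nonincreasing sequence tending to zero. Suppose that either*

(a) *$X=c_0$ and $\sum_n\delta_n^{1/2}=\infty$; or*

(b) *$X=\ell_2$ and $\sum_n(\delta_n^2/n)^{1/3}=\infty$.*

*Then there is a compact convex set $\mathcal X\subset X$ with $d_n(\mathcal X)\le\delta_n$ such that, for $F=0$ and almost every $c$, the stationary point is unique and (17) fails in each of its neighborhoods, for every $\alpha$. In case (b), for $F=-\frac12\|\cdot\|^2$ and almost every $c$, the set $\Sigma(c)$ is uncountable.*

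**Proof.** We take $\mathcal X=\prod_n[-a_n,a_n]$ and write $X^*=\ell_q$. In case (a), $q=1$ and we put $a_n=\delta_n$.

In case (b), $q=2$. Replacing $\delta_n$ by $\delta_n(1+1/n)/2$, we may assume that the sequence is strictly decreasing. Put

$$r_k=(\delta_{2^{k+1}}^2-\delta_{2^{k+2}}^2)^{1/2},\qquad a_n=2^{-k/2}r_k\quad(2^k\le n<2^{k+1}).$$

For these $n$ we have $d_n(\mathcal X)^2\le\sum_{j\ge k}r_j^2=\delta_{2^{k+1}}^2\le\delta_n^2$. Since $\delta_{2^{k+1}}^{2/3}\le\sum_{j\ge k}r_j^{2/3}$,

$$\infty=\sum_k(2^k\delta_{2^{k+1}})^{2/3}\le C\sum_j(2^jr_j)^{2/3}=C\sum_na_n^{2/3}.$$

In both cases, then, the positive numbers $p_n:=a_n^{q/(q+1)}$ tend to zero and have divergent sum. We claim that, for almost every $c\in\ell_q$,

$$c_n\ne0\ \text{ for all }n,\qquad\liminf_n|c_n|/a_n=0. \tag{19}$$

The first condition excludes only countably many closed hyperplanes. For the second, let $B_n=1+\sum_{i\le n}p_i$ and $\Lambda_n=(p_n/B_n)^{1/q}$. By the Abel–Dini theorem, $\sum_n\Lambda_n^q=\infty$ and $\sum_n\Lambda_n^q/B_n<\infty$. Let the $\zeta_n$ be independent, with $\zeta_n$ uniform on $[-\Lambda_n,\Lambda_n]$ with probability $1/B_n$ and zero otherwise. Then $\zeta\in\ell_q$ almost surely.

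Fix any $c\in\ell_q$. If $p_n\le1/2$ and $|c_n|\le\Lambda_n/2$, then

$$\mathrm{Prob}(|c_n+\zeta_n|\le p_n\Lambda_n)\ge p_n/B_n=\Lambda_n^q.$$

The remaining indices contribute a finite amount to $\sum_n\Lambda_n^q$. By the second Borel–Cantelli lemma, almost surely $|c_n+\zeta_n|\le p_n\Lambda_n=a_nB_n^{-1/q}$ infinitely often. As $c$ was arbitrary and $B_n\to\infty$, the claim follows.

Let $c$ satisfy (19). For $F=0$, the only stationary point is $x^*=(a_n\operatorname{sign}c_n)_n$. Let $x^n$ be obtained from $x^*$ by changing the sign of the $n$th coordinate. Then $c-c_ne_n\in\Gamma_F(x^n)$. Hence $d(c,\Gamma_F(x^n))\le|c_n|$, whereas $\|x^n-x^*\|=2a_n\to0$. By (19), inequality (17) fails near $x^*$.

For $F=-\frac12\|\cdot\|^2$ on $\ell_2$, stationarity means $c_n+x_n\in\mathcal N_{[-a_n,a_n]}(x_n)$ for every $n$. Each of these inclusions has a solution. It has the three solutions $\pm a_n$ and $-c_n$ when $|c_n|<a_n$, which happens infinitely often. □

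**Remark 2.** Assumption 1(b) is therefore the exact condition on the widths in Hilbert space. In general Banach spaces the exponent $2$ is exact, but we do not settle the rates $n^{-2}\log^{-s}n$ with $2<s\le5/2$.

There is no such gap for subsets of $c_0$ with coordinate bounds. Suppose that $|x_n|\le\delta_n$ on $\mathcal X\subset c_0$, where $(\delta_n)$ is nonincreasing and $\sum_n\delta_n^{1/2}<\infty$. Then Proposition 1 holds with $J$ the inclusion of $\ell_2$ in $c_0$. Indeed, take $s_k=2^k\delta_{2^k}^{1/2}$, define $\rho_k$ and $t_k$ as in case (a), and note that (6) gives $\int\|z\|_1\,d\nu\le C\sum_k\tau_k$. Theorems 2 and 4 use Assumption 1 only through Proposition 1.

## 5. Exponential convergence

We now estimate the distance between the stationary sets of (1) and (2). Probabilities of events not known to be measurable are understood as outer probabilities.

**Assumption 2.** The random variable $f(x,\xi)$ is integrable for each $x\in\mathcal X$. There is a measurable function $\kappa\ge0$ such that:

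(a) $f(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz and $\kappa(\xi)$-weakly convex on $\mathcal X$;

(b) $\mathbb E[e^{t\kappa(\xi)}]<\infty$ for some $t>0$.

Under this assumption, $F$ is Lipschitz and $\mathbb E[\kappa(\xi)]$-weakly convex. Following [7], we compare proximal maps instead of subdifferentials. We also use the standard symmetrization and peeling arguments [22]. The additional ingredient is the maximal function $m_0$, which bounds the Gaussian widths of sublevel sets and takes the place of the dimension.

**Theorem 4.** *Let Assumptions 1 and 2 hold. For every $c$ outside the Haar null set $\mathcal E_F$, there are constants $C,\beta>0$ such that*

$$\mathrm{Prob}\big(\mathbb H(\Sigma_N(c),\Sigma(c))\ge\epsilon\big)\le Ce^{-\beta N\epsilon^2}\qquad\text{for all }N\ge1,\ \epsilon>0. \tag{20}$$

**Proof.** Fix an integer $L>\mathbb E[\kappa(\xi)]$, and let $S$, $R$, $Z$ and $a$ be as in the proof of Theorem 2. We work on $K$ and suppress composition with $J$. This is enough, because $\|J\|\le1$.

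Increase $a$ so that $\|DR(y)^{-1}\|\le a$ on the finite set $Z$. Choose $\eta\in(0,1/2]$ and $\epsilon_0\in(0,1]$ such that

$$5a\sqrt\eta\,(1+2L)\le\tfrac14,\qquad a|R(y+h)-DR(y)h|\le\tfrac12|h|\quad(y\in Z,\ |h|\le\epsilon_0). \tag{21}$$

Since $K$ is bounded, by adjusting $C$ and $\beta$ it suffices to treat $\epsilon\le\epsilon_0$ and $N\epsilon^2\ge1$.

*Step 1. A relative deviation bound.* Fix $y^*\in Z$. The point $z=J^*c+2Ly^*$ is regular, and $S(z)=y^*$. Put

$$g=g_z,\qquad K_r=\{y\in K:g(y)\le r^2\},\qquad\Delta_N(y)=(\hat f_N-F)(y)-(\hat f_N-F)(y^*).$$

Taking $h=r\gamma_{0,l}$ in (10) gives

$$\mathbb E\sup_{y\in K_r}\langle\gamma_{0,l},y-y^*\rangle\le(m_0(z)+1)r\qquad(r>0,\ l\ge1). \tag{22}$$

Let $\varepsilon_i$ be independent random signs. Given the sample, Hoeffding's inequality shows that the process $N^{-1}\sum_i\varepsilon_i(f(y,\xi^i)-f(y^*,\xi^i))$ satisfies the increment condition of Lemma 1(i), with $\sigma=N^{-1}(\sum_i\kappa(\xi^i)^2)^{1/2}$. Apply that lemma on finite subsets of $K_r-y^*$, and let $l\to\infty$ in (22). By symmetrization and continuity of the process,

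$$\mathbb E\sup_{K_r}|\Delta_N|\le Ar/\sqrt N,$$

where $A$ is independent of $r$ and $N$.

By (7), $|y-y^*|\le\sqrt2\,r$ on $K_r$. So $r^{-1}\Delta_N$ is an average of iid centered elements of $C(K_r)$ whose norms are at most $\sqrt2(\kappa(\xi^i)+\mathbb E[\kappa(\xi)])$. Lemma 1(ii) applies to it with $b$ independent of $r$. We deduce that

$$\mathrm{Prob}\Big(\sup_{K_r}|\Delta_N|>\eta r^2/4\Big)\le C_1e^{-\beta_1Nr^2},\qquad0<r\le r_0:=1+2\sqrt{\max\nolimits_Kg}. \tag{23}$$

Indeed, if $\eta r/8\ge A/\sqrt N$, take $u=\eta r/8$ in the lemma. Otherwise $Nr^2\le(8A/\eta)^2$, and (23) holds for large $C_1$.

Apply (23) with $r=2^i\epsilon$ for $i=0,1,\dots$, stopping as soon as $r^2\ge\max_Kg$. Since $N\epsilon^2\ge1$, the probabilities sum to at most $C_2e^{-\beta_1N\epsilon^2}$. Outside these events, considering the least $i$ with $y\in K_{2^i\epsilon}$ gives

$$|\Delta_N(y)|\le\eta\,(g(y)+\epsilon^2)\qquad\text{for all }y\in K. \tag{24}$$

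By the Chernoff bound, $N^{-1}\sum_i\kappa(\xi^i)\le L$ except with probability at most $e^{-\beta_2N}$. From now on we assume this inequality, and we assume (24) for every $y^*\in Z$. The excluded event has probability at most $Ce^{-\beta N\epsilon^2}$.

*Step 2. Comparison of proximal maps.* The function $\hat f_N$ is now $L$-weakly convex. Define $\hat S$ and $\hat R$ from $\hat f_N$ in the same way as $S$ and $R$ were defined from $F$. The zeros of $\hat R$ correspond to the points of $\Sigma_N(c)$.

Keep the notation of Step 1, take $h\in H$, and put $y=S(z+h)$ and $\hat y=\hat S(z+h)$. By (8), $g(y)\le|h|^2$. Comparing $\hat y$ with $y^*$ in the problem that defines $\hat y$, we get

$$g(\hat y)+\Delta_N(\hat y)\le\langle h,\hat y-y^*\rangle\le|h|\sqrt{2g(\hat y)}\le\tfrac14g(\hat y)+2|h|^2.$$

With (24) this gives $g(\hat y)\le2\epsilon^2+8|h|^2$. Moreover, $\hat y$ minimizes $g_{z+h}+\Delta_N$, and $g_{z+h}(y)=0$. So (7) and (24) yield

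$$\tfrac12|\hat y-y|^2\le g_{z+h}(\hat y)\le\Delta_N(y)-\Delta_N(\hat y)\le\eta(4\epsilon^2+9|h|^2).$$

Replacing $h$ by $2Lh$, we conclude that

$$|\hat R(y^*+h)-R(y^*+h)|\le5\sqrt\eta\,(\epsilon+2L|h|)\qquad(y^*\in Z,\ h\in H). \tag{25}$$

*Step 3. The two inclusions.* Suppose that $\hat R(y)=0$, and let $y^*$ be a nearest point to $y$ in $Z$. By (18), (25) and (21),

$$|y-y^*|\le a|R(y)-\hat R(y)|\le\tfrac14\epsilon+\tfrac14|y-y^*|.$$

Hence $d(y,Z)\le\epsilon/3$.

Conversely, let $y^*\in Z$ and $B=DR(y^*)$. On the ball $|h|\le\epsilon/2$ consider

$$T(h):=h-B^{-1}\hat R(y^*+h)=B^{-1}\big(\hat S(z+2Lh)-y^*-2L\,DS(z)h\big).$$

This map is continuous. Its range is relatively compact, because $\hat S$ takes values in $K$ and $DS(z)$ is compact. By (21) and (25), $|T(h)|\le|h|/2+\epsilon/4\le\epsilon/2$. Schauder's theorem gives a fixed point, that is, a zero of $\hat R$ within $\epsilon/2$ of $y^*$.

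Thus $\mathbb H(\Sigma_N(c),\Sigma(c))\le\epsilon/2$ outside the excluded event, which proves (20). □

The closing paragraph of [2, Section 5] suggests treating convex composite integrands by means of an approximate subdifferential with fixed tolerance. Under Assumption 1 and for almost every $c$, no such approximation is needed.

**Corollary 1.** *Let Assumption 1 hold, and let $f(x,\xi)=\varphi(\Psi(x,\xi))$, where $\varphi:\mathbb R^m\to\mathbb R$ is convex and Lipschitz. Suppose that, on an open convex set containing $\mathcal X$, each $\Psi(x,\xi)$ is integrable and $\Psi(\cdot,\xi)$ has a derivative that is bounded by $\kappa(\xi)$ and is $\kappa(\xi)$-Lipschitz. If $\kappa$ satisfies Assumption 2(b), then for almost every $c$ the sets of Clarke stationary points of (1) and (2) satisfy (20).*

**Proof.** Lipschitz continuity of the derivative gives

$$\|\Psi(tx+(1-t)y,\xi)-t\Psi(x,\xi)-(1-t)\Psi(y,\xi)\|\le\tfrac12\kappa(\xi)t(1-t)\|x-y\|^2.$$

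Hence Assumption 2 holds on the open set, with $\kappa$ multiplied by the Lipschitz constant of $\varphi$. By Section 2, $\Sigma(c)$ and $\Sigma_N(c)$ are the Clarke stationary sets, and Theorem 4 applies. □

The exceptional set in Theorem 4 depends on the integrand only through its mean $F$. In this form the theorem fails on the feasible sets of Theorem 3, even for linear integrands.

**Proposition 2.** *Let $\mathcal X$ be either of the sets constructed in Theorem 3, and let $\xi$ be standard normal. For almost every $c$ there is $v\in X^*$ such that $f(x,\xi)=\xi\langle v,x\rangle$ satisfies Assumption 2 with $F=0$, while $\sqrt N\,\mathbb H(\Sigma_N(c),\Sigma(c))$ is not bounded in probability.*

**Proof.** Let $c$ satisfy (19). Choose $n_1<n_2<\cdots$ with $|c_{n_j}|\le4^{-j}a_{n_j}$, and put

$$v=\sum_j2^{-j}\operatorname{sign}(c_{n_j})\,e_{n_j},\qquad N_j=\big\lceil(2^j|c_{n_j}|)^{-2}\big\rceil.$$

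Assumption 2 holds with $\kappa(\xi)=|\xi|\,\|v\|$. For $N=N_j$, the sample mean of $\xi$ exceeds $2^j|c_{n_j}|$ with probability tending to $\mathrm{Prob}(\xi>1)$. On this event, every SAA stationary point has $n_j$th coordinate $-x^*_{n_j}$. Its distance from $x^*$ is then at least $2a_{n_j}\ge2^{j+1}/\sqrt{N_j}$. □

We close with a comment on the parameter $c$. A prescribed value, such as $c=0$, may be exceptional, and the constants in (17) and (20) depend on $c$. However, the measure $\lambda$ depends only on $\mathcal X$. It can be conditioned on a small ball of positive measure and translated to the origin. An arbitrarily small random linear perturbation, drawn before sampling and without knowledge of $f$ or of the law of $\xi$, therefore yields the conclusions of Theorems 2 and 4 with probability one.
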